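# The Limits of Differentially Private Primal Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how accurate differentially private *primal* coordinate descent can be. We study every algorithm that reads $L$ features of all $N$ examples per iteration and exposes its state between iterations. Mini-batches may overlap and be chosen adaptively, and the number of iterations is unrestricted. For SVMs with regularization $\lambda$, we show that the optimal error under Rényi privacy is $\min\{1,1/\sqrt{\lambda L}\}$ up to logarithmic factors, even when $N$ is a large polynomial in the other parameters. For constant $L$ we obtain sharp rates under $(\epsilon,\delta)$-privacy: $\Theta(\log\log N/\log N)$ for SVMs and $N^{-\Theta(1/\log\log N)}$ for logistic regression. Reading one example per iteration gives polynomial rates under the same threat model, so the obstacle is the access pattern itself.

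## 1 Introduction

Stochastic coordinate descent (SCD) can train a linear model in two ways. The dual version reads a few examples per iteration. The primal version reads a few features of every example and keeps the margins in an auxiliary vector.

Damaskinos et al. (2021) proposed differentially private (DP) variants of both. Their adversary sees the state after each iteration, so the auxiliary vector is perturbed along with the model. Their primal variant gains nothing from subsampling, and its sensitivity bound grows linearly with the mini-batch size $L$. They therefore recommend the dual and attribute the difference to the data access pattern.

This argument concerns a single algorithm. Per-example clipping, better noise, a richer state or adaptive mini-batches might all close the gap. This leads to our question: *How accurate can any private algorithm with the access pattern of primal SCD be?*

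The main difficulty is that mini-batches overlap. Existing lower bounds for feature-wise privacy assume a fixed partition of the features, whereas for $L\ge2$ every pair of features can be read together. This makes ridge regression easy, since its sufficient statistics can be perturbed entry by entry. We show that SVMs and logistic regression remain hard.

**Contributions.**

- We show that the mini-batch size governs the utility of private primal SVM training. Up to logarithmic factors, the optimal error is $\min\{1,1/\sqrt{\lambda L}\}$ (Theorem 1). The lower bound covers pure DP and guarantees obtained with the moments accountant.
- For constant $L$ we determine the optimal rates under $(\epsilon,\delta)$-DP (Theorem 2). Even for smooth, strongly convex logistic regression, no primal algorithm has error $O(N^{-c})$ for any $c>0$.
- We give a weaker lower bound that holds for growing $L$ and inverse-polynomial $\delta$ (Theorem 3).

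## 2 Preliminaries

### 2.1 Setup

The dataset $X\in\mathbb R^{M\times N}$, $N\ge3$, has unit-norm columns $x_i$, into which the labels $\pm1$ are absorbed. The objective is

$$\mathcal F(\theta;X)=\frac1N\sum_{i=1}^N\ell(x_i^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad 0<\lambda\le\frac1{64},$$

with the hinge loss $\ell(z)=(1-z)_+$ or the logistic loss $\ell(z)=\log(1+e^{-z})$. The *error* of an algorithm with output $\hat\theta$ is

$$\mathrm{err}=\sup_X\ \mathbb E\big[\mathcal F(\hat\theta;X)-\min_\theta\mathcal F(\theta;X)\big].$$

Any $\theta$ of norm above $R=\sqrt{2/\lambda}$ is worse than $0$, so we assume $\|\hat\theta\|\le R$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Threat model.** As in Damaskinos et al. (2021), each iteration is atomic and everything that outlives an iteration is visible.

**Definition 1 (Primal algorithm).** A primal algorithm with mini-batch size $L$ produces a transcript $\pi=(\pi_1,\dots,\pi_T)$ for some finite $T$. In iteration $t$, the past $\pi_{<t}$ determines a set $\mathcal B_t\subseteq[M]$ of at most $L$ features. The state $\pi_t$ is then computed from $\pi_{<t}$, the rows $X[\mathcal B_t,:]$ and fresh randomness. The output is a function of $\pi$.

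States may lie in any standard Borel space. A random mini-batch is obtained by writing it into the previous state. The algorithm primalDP-SCD of Damaskinos et al. has this form for every choice of its hyperparameters and noise level.

### 2.2 Differential Privacy

Datasets are adjacent if they differ in one example. Let $\Pi,\Pi'$ be the laws of the transcript on any two adjacent datasets.

- The algorithm is *$(\epsilon,\delta)$-DP* if $\Pi(E)\le e^\epsilon\Pi'(E)+\delta$ for all events $E$.
- It is *$\epsilon$-RDP* if $\mathbb E_{\Pi'}(d\Pi/d\Pi')^3\le e^{2\epsilon}$, with $\Pi\ll\Pi'$. This is Rényi DP of order 3 (Mironov 2017).

Pure $(\epsilon,0)$-DP implies $\epsilon$-RDP. So does any $(\epsilon,\delta)$ guarantee with $\delta\le e^{-2\epsilon}$ certified by the moments accountant (Abadi et al. 2016). Indeed, the certificate bounds by $\epsilon$ a Rényi divergence of order at least $1+\log(1/\delta)/\epsilon$.

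## 3 From Indistinguishability to Suboptimality

Our examples are built from strings $s\in\{\pm1\}^n$. Write $Z(s)=\sum_ks_k$ and $\chi(s)=\prod_ks_k$. An *encoding* maps strings to unit vectors so that each feature depends on at most one bit.

Fix all examples but one. Let $\Pi_s$ be the law of the transcript when the remaining example encodes $s$. For distributions $P_+,P_-$ on strings, define

$$\mathrm{Adv}=\sup\ d_{\rm TV}\big(\mathbb E_{s\sim P_+}\Pi_s,\ \mathbb E_{s\sim P_-}\Pi_s\big),$$

where the supremum is over the position of the example, the other examples and the encoding.

For $\kappa\ge1$, we call the pair *$(D,\kappa)$-interleaved* if $Z/(2D)$ is an even integer under one distribution, an odd integer under the other, and has second moment at most $\kappa^2$ under both.

**Lemma 1 (Reduction).** *Let $M\ge2n$, let $P_\pm$ be invariant under permutations of the bits, and suppose $\mathrm{Adv}\le1/(2N)$.*

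*(a) For the hinge loss, if the pair is $(D,\kappa)$-interleaved, then*
$$\mathrm{err}\ge\frac c\kappa\min\Big\{\frac{D}{n\sqrt\lambda},\frac1\kappa\Big\}-\frac3{\sqrt{\lambda N}}.$$

*(b) For the logistic loss, if $n\ge6$ is even and $P_\pm$ is uniform on $\{\chi=\pm1\}$, then $\mathrm{err}\ge e^{-Cn}-3/\sqrt{\lambda N}$.*

*Proof Sketch.* Symmetry reduces the problem to one dimension. Filler examples then move the optimum to a place where the two objectives have different slopes. Appendix A gives the full proof.

## 4 Privacy Analysis

We now show that privacy forces $\mathrm{Adv}$ to be small. Let $\Pi_*$ be the law of the transcript when the remaining example is a fixed reference vector. We use privacy only between $\Pi_s$ and $\Pi_*$. Our lower bounds therefore also hold if adjacency means setting an example to zero.

In each iteration, dominate the finitely many transition kernels involved by their average. The densities of $\Pi_s$ and $\Pi_*$ then factor as

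$$p_s(\pi)=\prod_{t=1}^Tp_t(\pi_{\le t};s),\qquad p_*(\pi)=\prod_{t=1}^Tp_t(\pi_{\le t};*).\tag{1}$$

Factor $t$ depends on $s$ only through a set $J_t$ of at most $L$ bits, determined by $\pi_{<t}$. Thus the privacy loss $\log(p_s/p_*)$ is a polynomial of degree at most $L$ in $s$, however long the algorithm runs. Privacy keeps this polynomial small, so its exponential is close to a polynomial of degree $mL$ for a modest $m$.

### 4.1 Rényi Privacy

To obtain the right dependence on $L$, we use distributions whose marginals agree only approximately. A *subcube of codimension $k$* is a set of strings obtained by fixing $k$ bits.

**Lemma 2 (Advantage under RDP).** *Let $m\ge\epsilon$ be a positive integer. Suppose $|P_+(\xi)-P_-(\xi)|\le\beta2^{-k}$ for every subcube $\xi$ of codimension $k\le mL$. Then every $\epsilon$-RDP primal algorithm satisfies*
$$\mathrm{Adv}\le\beta\,(Cmn)^{5m}+2^{1-m}e^{2\epsilon}.$$

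*Proof Sketch.* The coefficients of the privacy loss can be large, so we cannot bound its monomials separately. We instead follow its powers over time, on all subcubes at once. Martingale inequalities give a recursion that does not involve $T$. Appendix B gives the full proof.

### 4.2 Approximate Privacy

When $\delta>0$, the privacy loss can be arbitrary on a set of strings that depends on the transcript. We use distributions from which any small set can be removed without changing the equality of their low-order marginals.

Let $V$ be a subspace of real functions on the cube, with a basis $(\phi_j)$ that is orthonormal for counting measure. The function $K_V=\sum_j\phi_j^2$ is the diagonal of the orthogonal projection onto $V$. Hence $0\le K_V\le1$ and $\sum_sK_V(s)=\dim V$.

**Lemma 3 (Advantage under approximate DP).** *Let $V\neq\{0\}$ consist of polynomials of degree less than $(n-mL)/2$. Then $P_\pm=(1\pm\chi)K_V/\dim V$ are probability distributions. With $a=\epsilon+1$, every $(\epsilon,\delta)$-DP primal algorithm satisfies*
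$$\mathrm{Adv}\le\rho+8e^a\delta\,\frac{2^n}{\dim V},\qquad\text{where }\rho=\frac{e^aa^{m+1}}{(m+1)!}.$$

*Proof.* The parity $\chi$ is orthogonal to all polynomials of degree less than $n$. So for every subspace $V'\subseteq V$, the function $\chi K_{V'}$ is orthogonal to all polynomials of degree at most $mL$. In particular, $P_\pm$ have total mass one.

Let $B=B(\pi)$ be the set of strings with $p_s\notin[e^{-a}p_*,e^ap_*]$. The event $E=\{p_s>e^ap_*\}$ satisfies $\Pi_*(E)\le e^{-a}\Pi_s(E)$. Privacy gives $\Pi_s(E)\le e^{-1}\Pi_s(E)+\delta$, so both probabilities are at most $2\delta$. The lower tail is symmetric. Thus $\{s\in B\}$ has probability at most $4\delta$ under both $\Pi_s$ and $\Pi_*$.

Fix $\pi$, and let $V'$ consist of the functions in $V$ that vanish on $B$. Then $K_{V'}$ vanishes on $B$, $K_{V'}\le K_V$, and $\sum_s(K_V-K_{V'})\le|B|$.

Suppose $p_*>0$. Take logarithms in (1), replacing the logarithm of each zero factor by $0$. This gives a polynomial $H$ of degree at most $L$ such that $p_s=p_*e^{H(s)}$ and $|H(s)|\le a$ outside $B$. The polynomial $\sum_{j\le m}H^j/j!$ is orthogonal to $\chi K_{V'}$ and is within $\rho$ of $e^H$ outside $B$. Therefore

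$$\Big|\sum_s\chi(s)K_V(s)p_s\Big|\le\rho\,p_*\dim V+e^ap_*|B|+\sum_{s\in B}p_s.$$

This also holds if $p_*=0$, since then $p_s=0$ outside $B$. Integrating over $\pi$ and dividing by $\dim V$ proves the claim. ∎

For SVMs we need a large space $V$ whose members are concentrated near $Z=0$.

**Lemma 4 (A concentrated subspace).** *For even $n\ge r\ge2$ there is a permutation-invariant space $V$ of polynomials of degree less than $n/2-r/4$ such that*
$$\dim V\ge\frac{2^ne^{-r^2/n}}{(n+1)^2}\qquad\text{and}\qquad\|Z\phi\|^2\le200\|\phi\|^2\ \text{ for all }\phi\in V.$$

The proof is in Appendix C. With $r=2mL$, this space meets the hypothesis of Lemma 3. The resulting pair is permutation invariant. It is also $(1,10)$-interleaved, because $\chi$ determines the parity of $Z/2$ and $\mathbb E_+Z^2+\mathbb E_-Z^2\le400$.

## 5 Utility Analysis

### 5.1 Large Mini-Batches

Algorithm 1 keeps no auxiliary vector. It estimates the margins inside each iteration with the $\ell_2$-sampling estimator used by Clarkson, Hazan, and Woodruff (2012).

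> **Algorithm 1: Primal descent with sampled margins**
>
> Start from $\theta=0$ and repeat $L$ times:
>
> 1. Draw and publish independent indices $k_1,\dots,k_{L-1}$, with $\Pr[k_l=k]=\theta_k^2/\|\theta\|^2$.
> 2. For each $j\in[M]$, in a separate iteration, read features $j,k_1,\dots,k_{L-1}$. Compute
> $$\hat z_i=\frac{\|\theta\|^2}{L-1}\sum_l\frac{X[k_l,i]}{\theta_{k_l}},\qquad g_j=-\frac1N\sum_i\mathbf 1[\hat z_i<1]\,X[j,i]+\mathrm{Lap}\Big(\frac{2L\sqrt M}{N\epsilon}\Big),$$
> and publish only $g_j$. If $\theta=0$, skip Step 1 and use $\hat z_i=0$.
> 3. Replace $\theta$ by the projection of $\theta-\frac R{\sqrt L}(g+\lambda\theta)$ onto the ball of radius $R$.
>
> Return the average of the $L$ points at which $g$ was computed.

**Theorem 1 (Optimal dependence on the mini-batch size).** *Consider the hinge loss and let $\Lambda=\epsilon+\log(NL)$.*

*(a) If $M\ge CL\Lambda^2$, every $\epsilon$-RDP primal algorithm has*
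$$\mathrm{err}\ge\frac c{\Lambda^3}\min\Big\{1,\frac1{\sqrt{\lambda L}}\Big\}-\frac3{\sqrt{\lambda N}}.$$

*(b) If $N\epsilon\ge LM$, some $(\epsilon,0)$-DP primal algorithm has $\mathrm{err}\le C\min\{1,1/\sqrt{\lambda L}\}$.*

*Proof.* (a) For a large absolute constant $C_1$, set

$$m=\lceil3\epsilon+\log_2(8N)\rceil,\qquad K=\lceil C_1\Lambda^2\rceil,\qquad D=\lceil\sqrt L\rceil,\qquad n=2KD^2.$$

Then $mL\le n/2$, and $M\ge2n$ by hypothesis. Let $P_+$ and $P_-$ be the uniform distribution conditioned on $Z/2\equiv0$ and on $Z/2\equiv D\pmod{2D}$, respectively.

Consider a uniform string in a subcube with at least $n/2$ free bits. By Fourier inversion modulo $2D$, each residue of $Z/2$ has probability between $(1-\eta)/(2D)$ and $(1+\eta)/(2D)$, where

$$\eta:=2De^{-K}\ge2D\cos\big(\pi/(2D)\big)^{n/2}.$$

For large $C_1$ we have $\eta\le1/(4n)$. For a subcube $\xi$ of codimension $k\le n/2$, Bayes' rule places $2^kP_\pm(\xi)$ between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. So Lemma 2 applies with $\beta=6\eta$. The case $k=2$ gives $\mathbb E_\pm Z^2\le n+4\eta n^2\le2n$, so the pair is $(D,\sqrt K)$-interleaved.

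The second term in Lemma 2 is at most $1/(4N)$. The logarithm of the first is at most $-K+O(\Lambda^2+\Lambda\log C_1)$, so the first term is also at most $1/(4N)$ for large $C_1$. Lemma 1(a), with $D/n=1/(2KD)$, gives the claim.

(b) If $\lambda L\le1$, output $0$. Otherwise run Algorithm 1, which is analyzed in Appendix D. ∎

The two bounds match up to a factor $O(\Lambda^3)$ once $N\ge LM/\epsilon$ and $N\ge C\Lambda^6(L+1/\lambda)$. Beyond that point, more examples help only through $\log N$. Raising the privacy budget to $\epsilon=\log N$ does not change this conclusion.

### 5.2 Small Mini-Batches

**Theorem 2 (Optimal dependence on the sample size).** *Fix $L$, $\lambda$, $\epsilon>0$ and $\tau>0$. Let $N\to\infty$ with $0\le\delta\le N^{-1-\tau}$ and $M\ge\log N$. Every $(\epsilon,\delta)$-DP primal algorithm has*

$$\mathrm{err}=\Omega\Big(\frac{\log\log N}{\log N}\Big)\quad\text{(hinge)},\qquad\mathrm{err}\ge\exp\Big(-O\Big(\frac{\log N}{\log\log N}\Big)\Big)\quad\text{(logistic)}.$$

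*If $M\le(\log N)^{O(1)}$, an $(\epsilon,0)$-DP algorithm with mini-batch size one attains both bounds, up to the implied constants.*

*Proof.* Take $m=\lceil2\log N/\log\log N\rceil$ and $n=2mL$. Then $\rho=N^{-2+o(1)}$ and $2^n=N^{o(1)}$. Lemma 3 gives $\mathrm{Adv}=o(1/N)$ for every admissible $V$, and $M\ge2n$ for large $N$.

For the hinge loss, use Lemma 4 with $r=n$ and apply Lemma 1(a). For the logistic loss, let $V$ be the constants and apply Lemma 1(b). In both cases $3/\sqrt{\lambda N}$ is negligible. The upper bounds are proved in Appendix D. ∎

For growing $L$, the factor $2^n\delta$ in this argument is too large. The dimension bound of Lemma 4 removes it.

**Theorem 3 (Growing mini-batches under approximate DP).** *Consider the hinge loss. Let $\epsilon\le1$, $k=L\log N$, $M\ge Ck^2$ and $\delta\le c/(Nk^4)$. Every $(\epsilon,\delta)$-DP primal algorithm has*
$$\mathrm{err}\ge c\min\Big\{1,\frac1{k^2\sqrt\lambda}\Big\}-\frac3{\sqrt{\lambda N}}.$$

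*Proof.* Choose $m=\Theta(\log N)$ with $\rho\le1/(4N)$. Use Lemma 4 with $r=2mL$ and $n=r^2$. Then $2^n/\dim V=O(k^4)$, so Lemma 3 gives $\mathrm{Adv}\le1/(2N)$. Apply Lemma 1(a). ∎

## 6 Related Work

**DP for empirical risk minimization.** Table 1 compares access patterns. Mangold et al. (2022) obtain polynomial rates for private primal coordinate descent on smooth losses. Their method evaluates partial derivatives at the exact margins, which must be recomputed from all features or stored secretly. It therefore falls outside Definition 1, and Theorem 2 shows that some such departure is necessary.

| Result | Access to the data | SVM error |
|---|---|---|
| Bassily, Smith, and Thakurta (2014) | Unrestricted | $\tilde O(M/N^2)$ |
| Duchi, Jordan, and Wainwright (2014) | One example, visible state | $O(\sqrt{M/N})$ |
| Theorem 1 | $L$ features, visible state | $\tilde\Theta(1/\sqrt L)$ |
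| Theorem 2 | $O(1)$ features, visible state | $\Theta(\log\log N/\log N)$ |

*Table 1: Error for fixed $\lambda$ and $\epsilon$, under the hypotheses of each result.*

**Feature-wise privacy.** McGregor et al. (2010) prove lower bounds for two parties that hold different attributes. Auddy, Cai, and Chakraborty (2026) obtain polynomial minimax rates for two-server linear regression. The closest precursor of Lemma 3 is due to Amorino and Gloter (2025). They privatize each component through a separate channel and use distributions with equal lower-order marginals, so that the privacy levels multiply. All these works fix a partition of the features. To our knowledge, no lower bound beyond those for unrestricted DP was known for overlapping mini-batches.

**Restricted learners.** Dagan and Feldman (2020) use moment matching to prove exponential sample lower bounds for linear models under non-interactive local privacy. Interaction removes their barrier, whereas ours holds for any number of iterations. Bullins, Hazan, and Koren (2016) show accuracy limits for non-private learners that see only some attributes of each example. Our algorithms may read every entry arbitrarily often. The upper bound in Theorem 2 follows the polynomial approximation approach of Zheng, Mou, and Wang (2017).

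**Techniques.** The factorization (1) is the randomized form of a cylinder intersection (Babai, Nisan, and Szegedy 1992). Distributions with equal small marginals are studied by Bogdanov et al. (2016). Multiplying parity by the square of a polynomial that vanishes on a bad set is an idea of Aspnes et al. (1994). Lemma 3 sums such witnesses over a basis so that the result stays close to a fixed pair of distributions.

## 7 Conclusion

This paper shows that the weakness of private primal SCD is shared by every algorithm with its access pattern and threat model. Accurate training in the worst case requires large mini-batches, example-wise access, or a secret that survives between iterations. Two gaps remain. The bounds in Theorem 1 differ by a factor $\Lambda^3$. For $(\epsilon,\delta)$-DP without a Rényi guarantee, the exponent of $1/L$ is only known to lie between $1/2$ and $2$.

# Technical Appendix

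## A Proof of Lemma 1

**The datasets.** We will choose parameters $b,\gamma\in[0,1/2]$ and $z_0\in[-1,1]$. Draw each example independently as

$$x=n^{-1/2}\Big(y_1,\dots,y_n,\ \sigma\sqrt{1-y_1^2},\dots,\sigma\sqrt{1-y_n^2},\ 0,\dots,0\Big),$$

where $\sigma$ is a uniform sign. With probability $1/2$ the example is a filler, with all $y_k=z_0$. Otherwise $y_k=b+\gamma s_k$ for $s\sim P_\pm$.

Condition on the signs and on which examples are fillers. The remaining examples are then encodings of independent strings. Changing their distribution one at a time shows that the two transcript laws are within total variation $N\cdot\mathrm{Adv}\le1/2$.

**Reduction to one dimension.** Let $F_\pm$ be the expected objectives. They are invariant under permuting the two blocks of $n$ coordinates simultaneously, and under negating all coordinates after the first $n$. Averaging over these symmetries projects onto the line through $u=n^{-1/2}(1,\dots,1,0,\dots,0)$, which has $n$ nonzero entries. By convexity, $F_\pm(\theta)\ge f_\pm(u^\top\theta)$, with equality on this line, where

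$$f_\pm(t)=\tfrac12g_\pm(t)+\tfrac12\ell(tz_0)+\tfrac\lambda2t^2,\qquad g_\pm(t)=\mathbb E_\pm\ell(tz),\qquad z=b+\gamma Z/n.$$

Suppose $t_*$ minimizes $f_++f_-$, and put $\Delta=f_-(t_*)-\min f_-$. At every $\theta$, the suboptimalities for $F_+$ and $F_-$ sum to at least $\Delta$. Since the transcript laws overlap by at least $1/2$, one of the two expected suboptimalities is at least $\Delta/4$.

Both losses are 1-Lipschitz. Symmetrization and contraction therefore give

$$\mathbb E\sup_{\|\theta\|\le R}\big(F_\pm(\theta)-\mathcal F(\theta;X)\big)\le2R/\sqrt N.$$

Also $\mathbb E\min\mathcal F(\cdot;X)\le\min F_\pm$. Hence

$$\mathrm{err}\ge\Delta/4-3/\sqrt{\lambda N}.\tag{2}$$

**(a) Hinge loss.** Name the distributions so that $Z/(2D)$ is even under $P_+$. Set

$$b=4\sqrt\lambda,\qquad w=\min\Big\{\frac Dn,\frac b{8\kappa}\Big\},\qquad\gamma=\frac{nw}{2D}.$$

Then $z=b+wZ/(2D)$ and $\mathbb E_\pm|z-b|\le b/8$. For $t>0$, all subgradients of $g_\pm$ thus lie in $[-9b/8,\,b/8]$.

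By Chebyshev's inequality, $|Z/(2D)|\le2\kappa$ with $P_+$-probability at least $3/4$. This range contains at most $3\kappa$ even integers. So under $P_+$, $z$ has an atom $z_*\in[3b/4,5b/4]$ of mass at least $1/(4\kappa)$. The slope of $g_+$ jumps by at least $3b/(16\kappa)$ at $t_*=1/z_*$.

Under $P_-$, $z$ avoids $(z_*-w,z_*+w)$. Hence $g_-$ is affine on the interval $I=\{t:|t-t_*|\le w/(2b^2)\}\subset(0,2/b)$. Call its slope $a_-$. Choose $a_+\in\partial g_+(t_*)$ with $|a_+-a_-|\ge3b/(32\kappa)$, and set

$$z_0=\tfrac12(a_++a_-)+2\lambda t_*\in[-9b/8,\ b/3].$$

On $I$ we have $\ell(tz_0)=1-tz_0$. It follows that $0\in\partial(f_++f_-)(t_*)$ and

$$|f_-'(t_*)|=\tfrac14|a_+-a_-|\ge\frac{3b}{128\kappa}.$$

On $I$, the function $f_-$ is quadratic with second derivative $\lambda$, and $\lambda w/(2b^2)\le b/(256\kappa)$. Moving downhill from $t_*$ to the end of $I$ gives

$$\Delta\ge\frac12\cdot\frac{3b}{128\kappa}\cdot\frac w{2b^2}=\frac{3w}{512\,\kappa b}.$$

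Together with (2), this proves (a).

**(b) Logistic loss.** Set $b=0$, $\gamma=1/2$ and $t_*=1$. The bits are pairwise independent and uniform under $P_\pm$, so $|g'_\pm(1)|\le1/(2\sqrt n)$. The function $z_0\ell'(z_0)$ takes every value in $[-1/4,1/4]$ on $[-1,1]$. Since $1/(2\sqrt n)+2\lambda\le1/4$, we can choose $z_0$ with $f'_+(1)+f'_-(1)=0$. As $f_-$ is 1-smooth,

$$\Delta\ge\tfrac12f_-'(1)^2=\tfrac18\big(\mathbb E[\chi\,z\ell'(z)]\big)^2,$$

where the expectation is over a uniform string. The partial fraction expansion of $\tanh$ gives

$$z\ell'(z)=-\frac z2+2\sum_{k\ge1\text{ odd}}\Big(1-\frac{A_k^2}{(Z/2)^2+A_k^2}\Big),\qquad A_k=\pi kn.$$

Take imaginary parts in the identity $\sum_{l=0}^n(-1)^l\binom nl\frac1{y+l}=n!/\prod_{l=0}^n(y+l)$ at $y=-n/2+iA_k$. This yields

$$\mathbb E\Big[\chi\,\frac{A_k^2}{(Z/2)^2+A_k^2}\Big]=\frac{(-1)^{n/2}\,2^{-n}\,n!}{\prod_{j=1}^{n/2}(A_k^2+j^2)}.$$

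These terms all have the same sign. Since $n!\ge(n/e)^n$, the term $k=1$ has magnitude at least $18^{-n}$. Thus $\Delta\ge e^{-Cn}$, and (2) proves (b). ∎

## B Proof of Lemma 2

We use two classical inequalities, valid for $p\ge2$.

- **Burkholder (1988), with Doob's inequality.** A martingale with $G_0=0$ and square function $S=(\sum_t(G_t-G_{t-1})^2)^{1/2}$ satisfies $\|S\|_p\le p\|G_T\|_p$ and $\|\max_t|G_t|\|_p\le p\|S\|_p$.
- **Garsia (1973).** Let $A_t$ be predictable and nondecreasing with $A_0=0$. If $\mathbb E[A_T-A_t\mid\pi_{\le t}]\le\mathbb E[Y\mid\pi_{\le t}]$ for all $t\ge0$, then $\|A_T\|_p\le p\|Y\|_p$.

Norms and $\mathbb E_*$ refer to $\Pi_*$, and $\mathbb E_s$ averages over a uniform string. Put $q=2mn$.

**Step 1: The privacy loss has small quadratic variation.** RDP makes $\Pi_s$ and $\Pi_*$ mutually absolutely continuous. Let $h_t(s)$ be the log-ratio of the $t$-th factors in (1), and let $H_t=h_1+\dots+h_t$. For each $s$, the process $e^{H_t(s)}$ is a martingale.

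RDP in the two directions bounds $\mathbb E_*e^{3H_T}$ and $\mathbb E_*e^{-2H_T}$ by $e^{2\epsilon}$. Hence

$$\mathbb E_*e^{2|H_T(s)|}\le2e^{2\epsilon}.\tag{3}$$

The process $e^{2|H_t|}$ is a convex function of $e^{H_t}$, so it is a submartingale. By Doob's inequality, $H^*=\max_t|H_t(s)|$ exceeds $y$ with probability at most $2e^{2\epsilon-2y}$. Since $q\ge\epsilon$, we get $\|H^*\|_q\le Cq$.

Write $h_t=g_t-d_t$, where $d_t=-\mathbb E_*[h_t\mid\pi_{<t}]$. Then $d_t\ge0$ by Jensen's inequality, and the $g_t$ are martingale differences. Both depend on $s$ only through the bits in $J_t$. Moreover,

$$\mathbb E_*\Big[\sum_{t'>t}d_{t'}\ \Big|\ \pi_{\le t}\Big]=\mathbb E_*[H_t-H_T\mid\pi_{\le t}]\le\mathbb E_*[2H^*\mid\pi_{\le t}].$$

Garsia's inequality gives $\|\sum_td_t\|_q\le Cq^2$. Hence $\|\sum_tg_t\|_q\le Cq^2$, and Burkholder's inequality gives $\|(\sum_tg_t^2)^{1/2}\|_q\le Cq^3$. Define

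$$W=\max_s\Big[\Big(\sum_tg_t(s)^2\Big)^{1/2}+\sum_td_t(s)\Big].$$

The maximum costs a factor $2^{n/q}\le2$ in norm, so $\|W\|_q\le C_2q^3$ for an absolute constant $C_2\ge1$. Also $\sum_t|h_t(s)|^i\le W^i$ for all $s$ and all $i\ge2$.

**Step 2: Recursion over subcubes.** Let $\psi=2^n(P_+-P_-)$. For $0\le j\le m$ and a subcube $\xi$, define

$$Y_{j,t}(\xi)=\mathbb E_s\big[\psi(s)H_t(s)^j\mid s\in\xi\big].$$

Let $Y_j^*$ be the maximum of $|Y_{j,t}(\xi)|$ over all $t$ and all $\xi$ of codimension at most $(m-j)L$. Put $y_j=\|Y_j^*\|_{q/j}$, with the supremum norm for $j=0$. By hypothesis, $y_0\le\beta$.

Fix $j\ge1$ and such a $\xi$, and note that $Y_{j,0}(\xi)=0$. For $s\in\xi$, let $\xi_t(s)$ be the subcube of $\xi$ that also agrees with $s$ on $J_t$. It is determined by $s$ and $\pi_{<t}$, and its codimension is at most $(m-j+1)L$. Since $h_t$ is constant on it,

$$Y_{j,t}(\xi)-Y_{j,t-1}(\xi)=\sum_{i=1}^j\binom ji\,\mathbb E_s\big[Y_{j-i,t-1}(\xi_t(s))\,h_t(s)^i\mid s\in\xi\big].$$

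In the term $i=1$, substitute $h_t=g_t-d_t$. The part containing $g_t$ is a martingale difference. By Minkowski's inequality, the corresponding square function is at most $jY_{j-1}^*W$. The absolute values of all other parts, summed over $t$, total at most $\sum_{i=1}^j\binom jiY_{j-i}^*W^i$.

Hölder's inequality gives $\|Y_{j-i}^*W^i\|_{q/j}\le y_{j-i}\|W\|_q^i$. The maximum over at most $3^n$ subcubes costs a factor $3^{nj/q}\le2$. Applying Burkholder's inequality with $p=q/j$, and using $\binom ji\le q^i$, we obtain

$$y_j\le4q\sum_{i=1}^j(C_2q^4)^i\,y_{j-i}.$$

Since $4q\sum_{i\ge1}(8q)^{-i}\le1$, induction gives $y_j\le\beta\,\Gamma^j$ with $\Gamma=8C_2q^5$.

**Step 3: Taylor expansion.** The distance to be bounded equals $\frac12\mathbb E_*|\mathbb E_s\psi(s)e^{H_T(s)}|$. For real $y$ we have $\sum_{j>m}|y|^j/j!\le2^{-m}e^{2|y|}$. By (3) and $\mathbb E_s|\psi|\le2$, the distance is at most

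$$\frac12\sum_{j=0}^m\frac{y_j}{j!}+2^{1-m}e^{2\epsilon}\le2\beta\,\Gamma^m+2^{1-m}e^{2\epsilon}.\qquad∎$$

## C Proof of Lemma 4

Let $A$ be the adjacency operator of the cube. It multiplies a monomial of degree $d$ by $n-2d$. Put $\Phi=(A-r/2)_+$, defined spectrally. Its range consists of polynomials of degree less than $n/2-r/4$. We regard $Z$ as a multiplication operator, and write $G$ for multiplication by $\mathbf 1[Z=0]$.

Let $j=(n-r)/2$. For any $j$ disjoint pairs $(a_i,b_i)$ of indices, put $\omega=\prod_i(s_{a_i}-s_{b_i})$. Let $g_0$ be the indicator that the other $r$ bits sum to zero. Let $U$ be the span of all such products $\omega g_0$, and set $V=\Phi U$. This space is permutation invariant.

**Reduction to $r$ bits.** On the two bits of a pair, both $A$ and $Z$ annihilate $s_a-s_b$. So if $g$ is a function of the unpaired bits, then $A(\omega g)=\omega\,Ag$ and $Z(\omega g)=\omega\,Zg$, with the $r$-bit operators on the right.

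Let $O$ be $\Phi^2$ or $\Phi Z^2\Phi$. On the $r$-bit cube, $GOg_0$ is symmetric and supported on $\{Z=0\}$. It therefore equals $c_Og_0$, where $c_O=\langle g_0,Og_0\rangle/\|g_0\|^2$. By linearity, every $f\in U$ satisfies $GOf=c_Of$ and $Gf=f$. Hence

$$\langle f,Of\rangle=c_O\|f\|^2\qquad\text{for all }f\in U.\tag{4}$$

**The two constants.** On the $r$-bit cube,

$$\|Ag_0\|^2=2\binom r{r/2+1}\Big(\frac r2+1\Big)^2\ge\frac{r^2}2\|g_0\|^2.$$

The spectral measure of $A$ at $g_0$ is symmetric, since $\chi$ anticommutes with $A$ and $\chi g_0=\pm g_0$. By the triangle inequality,

$$\|\Phi g_0\|^2=\frac12\big\|(|A|-r/2)_+\,g_0\big\|^2\ge\frac12\Big(\frac r{\sqrt2}-\frac r2\Big)^2\|g_0\|^2\ge\frac{r^2}{50}\|g_0\|^2.$$

Next, $Zg_0=0$ gives $Z\Phi g_0=(Z\Phi-\Phi Z)g_0$. In the monomial basis, this commutator has at most $r$ nonzero entries in each row and column, each of magnitude at most $2$. So $\|Z\Phi g_0\|\le2r\|g_0\|$.

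By (4), $\Phi$ is injective on $U$, and $\|Z\phi\|^2\le200\|\phi\|^2$ for all $\phi\in V$.

**Dimension.** The degree-$j$ part of $\omega g_0$ is a positive multiple of $\omega$, so it suffices to find many linearly independent $\omega$.

Consider sets $b_1<\dots<b_j$ with $b_i\ge2i$ for all $i$. For each such set we can greedily choose distinct partners $a_i<b_i$ outside it. The resulting $\omega$ has $\prod_is_{b_i}$ as its unique monomial with the largest sum of indices. These functions are therefore linearly independent. By the ballot theorem, their number is

$$\binom nj-\binom n{j-1}\ge\frac1{n+1}\binom nj\ge\frac{2^ne^{-n\,\mathrm{KL}(j/n\,\|\,1/2)}}{(n+1)^2}\ge\frac{2^ne^{-r^2/n}}{(n+1)^2}.\qquad∎$$

## D Upper Bounds

### D.1 Proof of Theorem 1(b)

Each iteration of Algorithm 1 reads at most $L$ features. Given $\theta$ and the sampled indices, the noiseless vector $g$ has $\ell_1$-sensitivity at most $2\sqrt M/N$. Each of the $L$ passes is thus $(\epsilon/L,0)$-DP, and the transcript is $(\epsilon,0)$-DP.

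Let $z_i=x_i^\top\theta$. Then $\mathbb E\hat z_i=z_i$ and $\mathrm{Var}(\hat z_i)\le R^2/(L-1)$. Write $\ell'(z)=-\mathbf 1[z<1]$. Since $\ell$ is convex and 1-Lipschitz, for every $y$,

$$\ell(y)\ge\ell(z_i)+\ell'(\hat z_i)(y-z_i)-2|\hat z_i-z_i|.$$

So, conditionally on $\theta$, the minimizer $\theta^\star$ satisfies

$$\mathcal F(\theta;X)-\mathcal F(\theta^\star;X)\le\mathbb E\langle g+\lambda\theta,\ \theta-\theta^\star\rangle+\frac{2R}{\sqrt{L-1}}.$$

Also $\mathbb E\|g+\lambda\theta\|^2\le(1+\lambda R)^2+8(LM/(N\epsilon))^2\le12$. Telescoping $\|\theta-\theta^\star\|^2$ over the projected steps, and using convexity for the average, gives

$$\mathrm{err}\le\frac R{2\sqrt L}+\frac{6R}{\sqrt L}+\frac{2R}{\sqrt{L-1}}=O\Big(\frac1{\sqrt{\lambda L}}\Big).\qquad∎$$

### D.2 Upper Bounds in Theorem 2

Implied constants here depend on the fixed parameters. Reading one feature at a time, publish $k$ copies $\tilde x_i^{(1)},\dots,\tilde x_i^{(k)}$ of every example, with independent $\mathrm{Lap}(2k\sqrt M/\epsilon)$ noise in each entry. This is $(\epsilon,0)$-DP.

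For $j\le k$, the tensor

$$\hat T_j=\frac1N\sum_i\tilde x_i^{(1)}\otimes\dots\otimes\tilde x_i^{(j)}$$

is an unbiased estimate of $\frac1N\sum_ix_i^{\otimes j}$. Its mean squared Frobenius error is at most $(1+8k^2M^2/\epsilon^2)^j/N$.

Let $\sum_{j\le k}c_jz^j$ be a best uniform approximation to $\ell$ on $[-R,R]$, with error $E_k$. Expanding it in Chebyshev polynomials shows that $\sum_j|c_j|R^j=e^{O(k)}$. Output a minimizer of

$$\sum_{j\le k}c_j\langle\hat T_j,\theta^{\otimes j}\rangle+\frac\lambda2\|\theta\|^2$$

over the ball of radius $R$. Its suboptimality is at most twice the uniform distance between this function and $\mathcal F$ on the ball. Hence

$$\mathrm{err}\le2E_k+(kM)^{O(k)}/\sqrt N.$$

Take $k$ to be a sufficiently small constant multiple of $\log N/\log\log N$. The second term is then at most $N^{-1/4}$. For the hinge loss, which is Lipschitz, Jackson's theorem gives $E_k=O(1/k)$. For the logistic loss, which is analytic near $[-R,R]$, Bernstein's theorem gives $E_k=e^{-\Omega(k)}$. ∎
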